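\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\eq}{\operatorname{eq}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\width}{\operatorname{width}}
\newcommand{\DIFF}{\operatorname{DIFF}}
\newcommand{\MINUS}{\operatorname{MINUS}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathfrak{A}}

\begin{document}
\pagestyle{empty}

\title{Rank and Width of Negation in SPARQL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study all operations on sets of solution mappings that filter their left operand one mapping at a time, satisfy De Morgan's law in their right operand, and test terms only for equality.
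These negation operators are added to the positive SPARQL algebra with projection, inequalities, constants and copying, under set semantics (or bag semantics with DISTINCT).
We define two combinatorial invariants, rank and width, and prove that an operator expresses $k$-ary difference exactly when its rank is at least $k$, and is expressed by $k$-ary difference exactly when its width is at most $k$.
Hence a set of operators can replace DIFF if and only if its ranks are unbounded.
For operators that compare mappings variable by variable, this criterion also holds for graph patterns over RDF graphs.
Both invariants are computable for operators on finitely many variables.
In contrast, it is undecidable whether one such operator expresses another.
\end{abstract}

\section{Introduction}

Database query languages offer negation in many forms: set difference, antijoins, negated subqueries, negation as failure. These forms are usually compared two at a time, by writing down a simulation or finding a query that separates them.

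SPARQL is a good example. Angles and Gutierrez \cite{AG08,AG16} related its forms of negation to a simple difference operator, DIFF, and proposed a core algebra built on it. Kontchakov and Kostylev \cite{KK16} studied how OPTIONAL, MINUS and difference simulate one another, and at what cost in size. Zhang and Van den Bussche \cite{ZV14} asked which operators are primitive, and the multiset semantics has been matched with a relational algebra and a version of Datalog \cite{AGH26}.

Each of these results concerns a fixed list of operators. They do not tell which property gives a negation its full strength, or what the alternatives are. After testing DIFF and MINUS against laws of set theory, Angles and Gutierrez \cite{AG16} called for a study of the intrinsic properties of negation operators and of the properties one should demand. The analogous question for Boolean connectives was settled by Post \cite{Post}, whose criterion tells which sets of connectives are complete. We know of no such criterion for negation in SPARQL or in the relational algebra.

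In this paper we give one. We call \emph{negation operator} any operation that satisfies three laws of set difference and tests terms only for equality. The class contains DIFF, MINUS, the conditional difference of the W3C algebra, and every antijoin whose condition is a Boolean combination of equalities. We add such operators to the positive algebra (with projection, inequalities, constants and copying), and measure them against $\D_k$, the difference of relations with at most $k$ columns.

First, we determine what a set of operators can express. It expresses $\D_k$ if and only if one of its members has \emph{rank} at least $k$ (Theorem~\ref{thm:rank}). So it can replace DIFF exactly when its ranks are unbounded, and combining operators never yields a wider difference than one of them yields alone. For operators that compare mappings variable by variable, the criterion remains exact when the only input is an RDF graph (Theorem~\ref{thm:rdf}).

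Second, we determine what is needed to express an operator. It is expressible with $\D_k$ if and only if its \emph{width} is at most $k$ (Theorem~\ref{thm:width}). This can be far less than its definition suggests. Removing the mappings that agree with some right-hand mapping on an odd number of variables needs only $\D_1$, however many variables there are. It also follows that the emptiness test $\D_0$ is, up to equivalence, the only nontrivial negation for which equivalence of expressions is decidable.

Third, we show that these two results cannot be extended to an effective comparison of arbitrary operators. For operators on finitely many variables, rank and width are computable, yet expressibility with one fixed operator is undecidable (Theorem~\ref{thm:undec}).

The closest work on restricted negation is that on unary negation \cite{CS13} and guarded negation \cite{BCO12}. The operator $\D_1$ corresponds to unary negation with inequalities. Those papers study particular restrictions, whereas we locate an arbitrary operator on the scale $\D_0,\D_1,\dots$ The known techniques on which our proofs draw are credited where they are used.

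\paragraph{Organization of the paper.}
Section~\ref{sec:algebra} fixes the positive algebra. Section~\ref{sec:neg} defines negation operators and their invariants. Section~\ref{sec:power} proves the characterizations, first for the algebra and then for graph patterns. Section~\ref{sec:order} studies the order among operators, and Section~\ref{sec:concl} concludes. An auxiliary lemma on orbits is proved in the Appendix.

\section{The positive SPARQL algebra}
\label{sec:algebra}

We follow the formalism of \cite{PAG09,AG16}, without blank nodes.

\paragraph{Mappings.}
Let $T$ be the infinite set of RDF terms and $V$ an infinite set of variables. A \emph{mapping} is a finite partial function $\mu:V\to T$, with domain $\dom(\mu)$ and range $\ran(\mu)$. It is \emph{over} $W$ if $\dom(\mu)\subseteq W$. We write $\eq(\mu,\nu)$ for the set of variables that $\mu$ and $\nu$ bind to the same term. The two mappings are \emph{compatible} if $\eq(\mu,\nu)=\dom(\mu)\cap\dom(\nu)$. If $h$ is a function on terms, $h\mu$ denotes $h\circ\mu$.

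\paragraph{Positive algebra.}
Expressions are built from operand symbols, each ranging over the finite sets of mappings over some finite set of variables. The \emph{positive algebra} has the following operations:
\begin{itemize}
\item union, and join $\Omega_1\Join\Omega_2=\{\mu_1\cup\mu_2\mid \mu_1\in\Omega_1,\ \mu_2\in\Omega_2\text{ compatible}\}$;
\item projection, which restricts every mapping to a given set of variables;
\item selection by a Boolean combination of $?X=?Y$, $?X=c$ and $\operatorname{bound}(?X)$, evaluated in the usual three-valued logic;
\item constant finite sets of mappings (VALUES);
\item copying of $?X$ to $?Y$ (BIND), which adds $?Y\mapsto\mu(?X)$ to every mapping $\mu$ that binds $?X$ but not $?Y$, and leaves the other mappings unchanged.
\end{itemize}
All these operations are monotone. Selection splits a set of mappings according to domains, and copying with projection renames variables. We therefore treat a set of mappings with a common domain as a relation, and its members as tuples, whenever this is convenient.

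\paragraph{Graph patterns.}
A \emph{graph pattern} is an expression whose operands are triple patterns, evaluated in the usual way over a finite RDF graph.

\section{Negation operators}
\label{sec:neg}

\begin{definition}[Negation operator]
A negation operator is a binary operation $\ominus$ on finite sets of mappings such that:
\begin{itemize}
\item[] \emph{(N1)} $\Omega\ominus\emptyset=\Omega$;
\item[] \emph{(N2)} $(\Omega_1\cup\Omega_2)\ominus\Omega=(\Omega_1\ominus\Omega)\cup(\Omega_2\ominus\Omega)$;
\item[] \emph{(N3)} $\Omega\ominus(\Omega_1\cup\Omega_2)=(\Omega\ominus\Omega_1)\cap(\Omega\ominus\Omega_2)$;
\item[] \emph{(N4)} $\ominus$ commutes with every permutation of $T$ that fixes each member of a given finite set $C_\ominus$ of constants.
\end{itemize}
\end{definition}

Laws (N1) and (N3) are axioms (b) and (l) of \cite{AG16}, with true intersection in place of AND. Together they give $\Omega_1\ominus\Omega_2\subseteq\Omega_1$. Say that $\nu$ \emph{cancels} $\mu$, or that $(\mu,\nu)$ is a \emph{cancelling pair}, if $\{\mu\}\ominus\{\nu\}=\emptyset$. By (N1)--(N3),
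\begin{equation}\label{eq:cancel}
\Omega_1\ominus\Omega_2=\{\mu\in\Omega_1\mid\text{no }\nu\in\Omega_2\text{ cancels }\mu\}.
\end{equation}
Two pairs of mappings have the same \emph{type} if a permutation as in (N4) sends one to the other. Cancellation depends only on the type. For fixed domains it is thus defined by a quantifier-free formula of equality with constants from $C_\ominus$. Conversely, any set of types defines a negation operator through (\ref{eq:cancel}).

For $\DIFF$, $\nu$ cancels $\mu$ when they are compatible. For $\MINUS$ they must also share a variable. The \emph{$k$-ary difference} $\D_k$, for $k\ge0$, is the operator in which $\nu$ cancels $\mu$ when $\mu=\nu$ and $|\dom(\mu)|\le k$. In particular, $\D_0$ amounts to a test for emptiness.

An operator is \emph{trivial} if it has no cancelling pair. It is \emph{finite} if all its cancelling pairs are over one finite set of variables. A finite operator is specified by $C_\ominus$ and one cancelling pair of each type.

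\subsubsection{Rank and width.}
Let $(\mu,\nu)$ be a cancelling pair. Its \emph{overlap} is $O=(\ran(\mu)\cap\ran(\nu))\setminus C_\ominus$. A term is \emph{fresh} if it lies outside $\ran(\mu)\cup\ran(\nu)\cup C_\ominus$. Both invariants measure how much of the overlap the cancellation depends on.

\begin{definition}[Rank]
Let $S\subseteq O$. An \emph{$S$-variant} of $\nu$ is a mapping $g\nu$, where $g$ is a permutation of $T$ that fixes every non-fresh term outside $S$ and satisfies $g(S)\ne S$. The set $S$ is \emph{critical} if no $S$-variant of $\nu$ cancels $\mu$. The \emph{rank} of $\ominus$ is the supremum of the sizes of critical sets, over all cancelling pairs.
\end{definition}

Thus a variant may shuffle the terms of $S$, and must replace at least one of them by a fresh term. The empty set is critical, and so is every subset of a critical set.

For $J\subseteq O$, let $\nu^J$ be obtained from $\nu$ by replacing the terms of $O\setminus J$ by distinct fresh terms. The type of $(\mu,\nu^J)$ does not depend on their choice.

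\begin{definition}[Width]
A \emph{barrier} of $(\mu,\nu)$ is a family $\LL$ of subsets of $O$, closed under binary intersection, such that no $\nu^J$ with $J\in\LL$ cancels $\mu$. A \emph{key} of $\LL$ is a subset of $O$ contained in no member of $\LL$. The \emph{width} of $\ominus$ is the supremum, over all barriers of all cancelling pairs, of the least size of a key.
\end{definition}

Note that $O\notin\LL$, so $O$ is always a key. The least size of a key is the parameter attached to intersection structures in extremal set theory \cite{Furedi}. The trivial operator has rank and width $-1$ by convention. For a finite operator, both invariants are computed by inspecting finitely many types.

\begin{lemma}\label{lem:basic}
Let $\ominus$ be a negation operator.
\begin{itemize}
\item[(a)] $\rank(\ominus)\le\width(\ominus)$, and rank $0$ implies width $0$.
\item[(b)] Suppose that, for each pair of domains, cancellation is a disjunction of conjunctions, each made of at most $k$ equalities $\mu(?X)=\nu(?Y)$ and any number of inequalities $\mu(?X)\ne\nu(?Y)$. Then $\width(\ominus)\le k$.
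\end{itemize}
\end{lemma}
\begin{proof}
(a) If $S$ is critical, the sets $J$ with $O\setminus S\subseteq J\subsetneq O$ form a barrier, all of whose keys contain $S$. If the rank is $0$, no singleton is critical. We may then replace the terms of an overlap by fresh ones, one at a time, without losing cancellation. So every barrier is empty and has $\emptyset$ as a key.

(b) Take a conjunction satisfied by $(\mu,\nu)$, and let $K$ be the set of terms of $O$ used in its equalities. If $J\supseteq K$, then $(\mu,\nu^J)$ satisfies the same conjunction. Hence $K$ is a key of every barrier. \qed
\end{proof}

\subsubsection{Variable-wise operators.}
An operator is \emph{variable-wise} if cancellation depends only on $\dom(\mu)$, $\dom(\nu)$ and $\eq(\mu,\nu)$. In this case we take $C_\ominus=\emptyset$. The operators $\DIFF$, $\MINUS$ and $\D_k$ are of this kind. For fixed domains, call a set $I$ of shared variables \emph{cancelling} if the pairs with $\eq(\mu,\nu)=I$ are. A \emph{system of $k$ blocks} consists of a cancelling set $I$ and disjoint nonempty sets $I_1,\dots,I_k\subseteq I$ such that removing one or more of the $I_j$ from $I$ never leaves a cancelling set.

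\begin{lemma}\label{lem:vw}
Let $\ominus$ be variable-wise.
\begin{itemize}
\item[(a)] $\rank(\ominus)\ge k$ iff there is a system of $k$ blocks, for some pair of domains.
\item[(b)] If $\rank(\ominus)<k$, then for every cancelling pair and every $S\subseteq O$ of size $k$ there is a nonempty $Q\subseteq S$ such that $\nu^{O\setminus Q}$ cancels $\mu$.
\item[(c)] If $\rank(\ominus)\le1$ then $\width(\ominus)\le1$.
\end{itemize}
\end{lemma}
\begin{proof}
Given a system of blocks, let $\mu$ and $\nu$ both take the value $s_j$ on $I_j$. Give each other variable of $I$ a common value of its own, and fill all remaining positions with further distinct terms. For $S=\{s_1,\dots,s_k\}$, an $S$-variant $g\nu$ agrees with $\mu$ exactly on $I$ minus the blocks $I_j$ with $g(s_j)\ne s_j$. So $S$ is critical.

For any cancelling pair and $J\subseteq O$, put
\[
I(J)=\eq(\mu,\nu^J)=\{?X\in\eq(\mu,\nu)\mid\mu(?X)\in J\}.
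\]
Suppose that $S\subseteq O$ admits no $Q$ as in (b), which is the case if $S$ is critical. Then $I(O)$ and the sets $I(\{s\})$, for $s\in S$, form a system of blocks. This proves (a) and (b).

For (c), observe that if $I'$, $I''$ and $I'\cap I''$ are non-cancelling, so is $I'\cup I''$. Otherwise $I'\setminus I''$ and $I''\setminus I'$ would be two blocks. Let $\LL$ be a barrier. We show by induction on $n\ge1$ that $I(J_1\cup\dots\cup J_n)$ is non-cancelling for all $J_1,\dots,J_n\in\LL$. The map $I(\cdot)$ preserves unions and intersections, and $(J_1\cup\dots\cup J_{n-1})\cap J_n$ is a union of $n-1$ members of $\LL$. So the observation gives the inductive step. Since $I(O)$ is cancelling, $\LL$ is empty or does not cover $O$. It therefore has a key of size at most one. \qed
\end{proof}

\subsubsection{Examples.}
Table~\ref{tab:ex} lists some variable-wise operators. For $\DIFF$ and $\MINUS$, the range of any nonempty mapping $\mu=\nu$ is critical. The next three lines follow from Lemmas~\ref{lem:basic} and~\ref{lem:vw}(a). For parity, two blocks would both have odd size, so removing both would leave a cancelling set. Hence the rank is $1$, and Lemma~\ref{lem:vw}(c) gives the width.

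\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Operator, or condition for $\nu$ to cancel $\mu$ & rank & width\\
\hline
$\DIFF$, $\MINUS$ & $\infty$ & $\infty$\\
$\D_k$ & $k$ & $k$\\
they agree on at least $k$ variables & $k$ & $k$\\
they differ on some shared variable & $0$ & $0$\\
they agree on an odd number of variables & $1$ & $1$\\
the subspace operator & $2$ & $\infty$\\
\hline\\
\end{tabular}
\caption{Rank and width of some negation operators.}
\label{tab:ex}
\end{table}

For the \emph{subspace operator}, choose for each $d\ge2$ a separate set $V_d$ of variables, identified with the nonzero vectors of $\mathbb{F}_2^d$. Let $\nu$ cancel $\mu$ if both have the same domain $V_d$ and $\eq(\mu,\nu)\cup\{0\}$ is not a proper subspace. Two distinct vectors form a system of two blocks. With three blocks, the subspace $(I\setminus I_3)\cup\{0\}$ would be a union of two incomparable subspaces, which is impossible. So the rank is $2$. For an injective $\mu=\nu$ with domain $V_d$, the proper subspaces give a barrier whose keys are the spanning sets. So the width is infinite.

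The W3C difference $\setminus_F$ is also a negation operator, under either treatment of errors in $F$. If it is nontrivial, its rank is infinite. To see this, extend both members of a cancelling pair by the same new variables, not occurring in $F$, with the same distinct fresh values. These values form a critical set.

\section{Expressive Power}
\label{sec:power}

Let $\N$ be a set of negation operators. An operator $\ominus$ is \emph{expressible with} $\N$ if, for every finite $W\subseteq V$, some expression over the positive algebra and $\N$ computes $\Omega_1\ominus\Omega_2$ for all finite sets of mappings over $W$. As in the simulation of MINUS in \cite{AG16}, the expression may depend on $W$. Expressibility is transitive, and two operators are \emph{equivalent} if each is expressible with the other.

\paragraph{Formulas.}
Let $L_k$ be the set of first-order formulas built from atoms, equalities, inequalities, true and false by $\land$, $\lor$, $\exists$, and negation of formulas with at most $k$ free variables. A formula that does not use the last rule is \emph{positive}.

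We use the standard translations between algebra and calculus. The positive algebra computes the active domain, to which we add the constants in use and one more. Every $L_k$-formula, evaluated over this domain, is then computed by an expression with $\D_k$. Conversely, an expression with negation operators translates into first-order formulas, one for each possible domain of an answer. They belong to $L_k$ if $\D_k$ is the only negation used. This translation is also correct for infinite operands, with negation defined by (\ref{eq:cancel}).

\paragraph{Bags.}
We work with sets. The expressibility results also hold for bags, provided that $\ominus$ keeps the multiplicities of its left operand and DISTINCT is available. Inexpressibility transfers because forgetting multiplicities commutes with every operation. For expressibility, compute the result as a set, apply DISTINCT, and join it with the left operand, separately for each domain.

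\subsection{A test for inexpressibility}

Our lower bounds for the algebra use inputs that are symmetric except at one hidden place.

\begin{definition}[Frame]
Let $E$ be an expression such that $E$ and its operands involve $m$ variables. A frame for $E$ consists of a finite set $U$ of \emph{atoms} divided into \emph{sorts}, a nonempty set $S\subseteq U$, a \emph{support} $\supp(t)\subseteq U$ of size at most $r$ for each term $t$, and a group $\G$ acting on terms and on atoms. We require that:
\begin{itemize}
\item $\G$ preserves sorts, fixes the constants of $E$ and of its operators, and satisfies $\supp(ht)=h\supp(t)$;
\item any two atoms of the same sort are exchanged by an element of $\G$, called a \emph{swap}, which fixes all other atoms and every term whose support contains neither of the two;
\item every sort has more than $2mr+|S|$ atoms.
\end{itemize}
\end{definition}

The support of a mapping is the union of the supports of its values. A mapping is \emph{bad} if its support contains $S$, and \emph{good} otherwise. A set $\Omega$, finite or not, is \emph{stable} if $h\mu\in\Omega$ whenever $\mu\in\Omega$, $h\in\G$ and $h\mu$ is good. An operator is \emph{blind} in the frame if the following holds for mappings over the $m$ variables: whenever a bad $\nu$ cancels $\mu$, some good $h\nu$ with $h\in\G$ also cancels $\mu$.

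\begin{lemma}\label{lem:frame}
If the operands of $E$ are stable and its negation operators are blind, then the result of $E$ is empty or contains a good mapping.
\end{lemma}
\begin{proof}
We show by induction that every subexpression has a stable result. Constants, union, selection and copying are immediate. For join, note that every restriction of a good mapping is good.

For projection, let $\mu\in\Omega$ and let $h(\mu_{|W})$ be good. Choose $s\in S$ outside its support. Let $h'$ swap $s$ with an atom outside $\supp(h\mu)\cup S$. Then $h'h\mu$ is good, so it lies in $\Omega$, and its restriction to $W$ is $h(\mu_{|W})$.

For negation, let $\mu\in\Omega_1\ominus\Omega_2$ and let $h\mu$ be good. Then $h\mu\in\Omega_1$. If some $\nu\in\Omega_2$ cancelled $h\mu$, then $h^{-1}\nu$ would cancel $\mu$. By blindness, some good image of $\nu$ under $\G$ would cancel $\mu$. This image lies in $\Omega_2$, a contradiction.

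Finally, a swap turns any bad mapping into a good one. So a nonempty stable set contains a good mapping. \qed
\end{proof}

In each application, the terms introduced by the construction are chosen distinct from all constants involved, and the sorts are taken large enough.

\subsection{What an operator can express}

\begin{lemma}\label{lem:rank-up}
If $\rank(\ominus)\ge k$, then $\D_k$ is expressible with $\ominus$.
\end{lemma}
\begin{proof}
Let $S=\{s_1,\dots,s_k\}$ be critical for $(\mu,\nu)$, and let $C$ be the set of non-fresh terms outside $S$. Call a $k$-tuple \emph{clean} if its entries are distinct and lie outside $C$. For clean $\bar a$, obtain $\mu[\bar a]$ and $\nu[\bar a]$ by replacing each $s_i$ by $a_i$. The positive algebra converts between $\bar a$ and either of these mappings.

By (N4), $\nu[\bar a]$ cancels $\mu[\bar a]$. By (N4) and criticality, $\nu[\bar b]$ cancels $\mu[\bar a]$ only if $\bar b$ is a rearrangement of $\bar a$. So one use of $\ominus$ computes $A\setminus B$ for sets of clean tuples, provided that $B$ is closed under rearrangement.

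We remove this proviso by counting, in the manner of Immerman and Szelepcs\'enyi \cite{Imm,Sze}. For $j\ge1$, let $B_j$ be the set of clean tuples that have at least $j$ of their $k!$ rearrangements in $B$. This set is closed under rearrangement and is positively definable from $B$. A tuple $\bar a\in A$ lies outside $B$ iff, for some $0\le j<k!$,
\begin{itemize}
\item $\bar a\in A\setminus B_{j+1}$, and
\item at least $j$ rearrangements of $\bar a$ other than $\bar a$ lie in $B$.
\end{itemize}
The first condition is computed by $\ominus$, and the second is positive.

Now consider arbitrary mappings with at most $k$ variables. Fix distinct terms $c_1,\dots,c_k\notin C$ and put $C'=C\cup\{c_1,\dots,c_k\}$. Split both operands into finitely many classes, according to the domain, the equalities between values, and the equalities with members of $C'$. Within a class, a mapping is determined by the list of its $l\le k$ distinct values outside $C'$. Appending $c_{l+1},\dots,c_k$ makes this list a clean tuple. Subtract class by class, decode, and add the left-hand mappings with more than $k$ variables. \qed
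\end{proof}

\begin{lemma}\label{lem:rank-down}
If all operators of $\N$ have rank less than $k$, then $\D_k$ is not expressible with $\N$.
\end{lemma}
\begin{proof}
If $k=0$, the operators are trivial, so all expressions are monotone, whereas $\D_0$ is not. Let $k\ge1$, and suppose that $E$ computes $\D_k$ on $k$ variables.

Take a frame with a single sort $U$, consisting of terms, with $|S|=k$ and $\G=\operatorname{Sym}(U)$. Each $t\in U$ has support $\{t\}$, and all other terms are fixed and have empty support. Let $\Omega_1$ consist of all injections of the $k$ variables into $U$, and let $\Omega_2$ consist of the good ones. Both sets are stable. Their difference is nonempty and contains only bad mappings. By Lemma~\ref{lem:frame}, it suffices to show that every operator in $E$ is blind.

Let a bad $\nu$ cancel $\mu$. If some $s\in S$ is not in $\ran(\mu)$, swap it in $\nu$ with an atom occurring in neither mapping. The type of the pair is unchanged, and $\nu$ becomes good. Otherwise $S$ is contained in the overlap. It is not critical, so some $S$-variant of $\nu$ cancels $\mu$. By (N4), we may take the fresh terms of this variant from $U$. It is then an image of $\nu$ under $\G$, and it omits a member of $S$. \qed
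\end{proof}

Lemmas~\ref{lem:rank-up} and~\ref{lem:rank-down} give our first main result.

\begin{theorem}\label{thm:rank}
Let $\N$ be a set of negation operators and $k\ge0$. Then $\D_k$ is expressible with $\N$ iff some member of $\N$ has rank at least $k$. Moreover, $\DIFF$ is expressible with $\N$ iff the ranks of the members of $\N$ have no finite upper bound.
\end{theorem}
\begin{proof}
Only the second statement remains. As $\DIFF$ has infinite rank, it expresses every $\D_k$. Conversely, on mappings over $W$, any negation operator is defined by $L_{|W|}$-formulas, by (\ref{eq:cancel}). \qed
\end{proof}

In particular, the hierarchy $\D_0,\D_1,\dots$ is strict. The equivalence of DIFF, MINUS and the W3C difference over the positive algebra is the special case in which all three have infinite rank.

\subsection{What is needed to express an operator}

\begin{lemma}\label{lem:width-down}
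If $\width(\ominus)>k\ge0$, then $\ominus$ is not expressible with $\D_k$.
\end{lemma}
\begin{proof}
Let $\LL$ be a barrier of $(\mu,\nu)$ with no key of size at most $k$. In particular $\LL\ne\emptyset$. Suppose that an expression $E$ with $\D_k$ computes $\ominus$ on the variables of $\mu$ and $\nu$.

Take one sort $U_J$ for each $J\in\LL$, and let $\G$ be the product of the groups $\operatorname{Sym}(U_J)$. A \emph{choice} is a tuple $s=(s_J)_{J\in\LL}$ with $s_J\in U_J$. For each $t\in O$ and each choice $s$, introduce the fresh term
\[
t[s]=\langle\, t,\ (s_J)_{J\in\LL,\ t\notin J}\,\rangle .
\]
Its support is the set of atoms it lists, and $\G$ acts on it through these atoms. All other terms are fixed and have empty support. Obtain $\mu[s]$ and $\nu[s]$ by replacing each $t\in O$ by $t[s]$. Since $O\notin\LL$, both have all the atoms of $s$ as their support.

We have $t[s]=t[s']$ iff $t$ belongs to every $J$ with $s_J\ne s'_J$. So for $s\ne s'$, the pair $(\mu[s],\nu[s'])$ has the type of $(\mu,\nu^{J'})$, where $J'=\bigcap\{J\mid s_J\neq s'_J\}$ belongs to $\LL$. For $s=s'$ it has the type of $(\mu,\nu)$. Hence $\nu[s']$ cancels $\mu[s]$ iff $s=s'$.

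Fix a choice $s^*$ and let $S$ be its set of atoms. Let $\Omega_1$ consist of all $\mu[s]$, and $\Omega_2$ of all $\nu[s]$ with $s\ne s^*$. Both sets are stable, and $\Omega_1\ominus\Omega_2$ consists of the bad mapping $\mu[s^*]$ alone.

Any set of at most $k$ members of $O$ lies in some $J\in\LL$. Therefore a mapping with at most $k$ variables has no atom of some sort in its support, and is good. So $\D_k$ is blind, which contradicts Lemma~\ref{lem:frame}. \qed
\end{proof}

For the converse we need a fact about orbits. Let $M$ be a monoid of injective maps from a set to itself. For finite $X$, let $M_X$ consist of the members of $M$ that fix $X$ pointwise. Let $\cl(X)$ be the set of points $d$ whose orbit $\{gd\mid g\in M_X\}$ is finite. Clearly $X\subseteq\cl(X)$, and $\cl$ is monotone. Part (b) below is a monoid version of Neumann's separation lemma \cite{Neumann}. The proof is in the Appendix.

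\begin{lemma}\label{lem:orbits}
Let $X$, $Y$ and $Z$ be finite sets.
\begin{itemize}
\item[(a)] If $Y\subseteq\cl(X)$, then $\cl(Y)\subseteq\cl(X)$.
\item[(b)] If $Y\cap\cl(X)=\emptyset$, then $g(Y)\cap Z=\emptyset$ for some $g\in M_X$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:width-up}
If $\width(\ominus)\le k$, where $k\ge0$, then $\ominus$ is expressible with $\D_k$.
\end{lemma}
\begin{proof}
Fix a left domain and a right domain, and let $\theta(\bar x,\bar y)$ be the quantifier-free formula defining cancellation for them. We show that
\[
\kappa(\bar x)\;=\;\neg\exists\bar y\,\bigl(B(\bar y)\land\theta(\bar x,\bar y)\bigr)
\]
is equivalent to an $L_k$-formula in all structures, finite or infinite, in which the constants of $C_\ominus$ are distinct. This suffices: one then intersects over the right domains and takes the union over the left domains. Suppose that $\kappa$ has no such equivalent.

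\emph{Step 1: embeddings in both directions.}
This step follows the usual pattern of preservation theorems. By compactness, the $L_k$-consequences of $\kappa$ have a model $(\A',\bar a')$ in which $\kappa$ fails. Since $L_k$ is closed under disjunction, compactness also gives a model $(\A,\bar a)$ of $\kappa$ such that every $L_k$-formula true of $\bar a$ is true of $\bar a'$. Every consistent theory in a finite language has a countable recursively saturated model \cite{BS76}. So we may assume that the pair of structures, viewed as one two-sorted structure, is countable and recursively saturated.

By an \emph{embedding} we mean an injective map that preserves $B$ and the constants. It need not preserve the complement of $B$. Suppose that every positive formula true of a tuple $\bar c$ in one of the two structures is true of $\bar c'$ in the other. Then some embedding of the first into the second sends $\bar c$ to $\bar c'$. Indeed, for any element $d$ of the first, the set
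\[
\{\varphi(\bar c,d)\to\varphi(\bar c',y)\mid\varphi\text{ positive}\},
\]
with each side read in its own structure, is recursive and finitely satisfiable. A realization of it extends the two tuples and keeps the hypothesis, so we can continue along an enumeration of the first structure.

In particular, there is an embedding $e:\A\to\A'$ with $e\bar a=\bar a'$. Let $K$ be any set of at most $k$ entries of $\bar a'$. A positive formula true of $K$ is true of $e^{-1}(K)$, since its negation belongs to $L_k$. Hence there is an embedding $e_K:\A'\to\A$ such that $ee_K$ fixes $K$ pointwise.

\emph{Step 2: a barrier.}
Since $\kappa(\bar a')$ fails, some tuple $\bar b$ in the relation $B$ of $\A'$ cancels $\bar a'$. Choose it so that the overlap $O$ has least size. Let $M$ be the monoid of embeddings of $\A'$ into itself, and put
\[
\LL=\{J\subsetneq O\mid\cl(J)\cap O=J\}.
\]
This family is closed under intersection because $\cl$ is monotone.

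Let $J\in\LL$, $X=\cl(J)\cap\ran(\bar b)$ and $Y=\ran(\bar b)\setminus X$. By Lemma~\ref{lem:orbits}(a), $Y$ is disjoint from $\cl(X)$. By Lemma~\ref{lem:orbits}(b), some $g\in M_X$ moves $Y$ off $\ran(\bar a')$. The set $Y$ contains no constants, since these lie in $\cl(J)$, and by injectivity neither does $g(Y)$. So $(\bar a',g\bar b)$ has the type of $(\bar a',\bar b^J)$, and its overlap is $J$. As $g\bar b$ belongs to $B$ and $O$ has least size, $g\bar b$ does not cancel $\bar a'$.

Thus $\LL$ is a barrier, and it has a key $K$ with $|K|\le k$. The set $J=\cl(K)\cap O$ contains $K$, so it is not in $\LL$. But $\cl(J)\cap O=J$ by Lemma~\ref{lem:orbits}(a). Therefore $J=O$, that is, $O\subseteq\cl(K)$.

\emph{Step 3: moving $\bar b$ to $\A$.}
Now put $X=\cl(K)\cap\ran(\bar b)$ and $Y=\ran(\bar b)\setminus X$. The injection $ee_K\in M_K$ maps the finite $M_K$-orbit of each point of $X$ into itself, and hence permutes it. So $(ee_K)^n$ fixes $X$ pointwise for some $n\ge1$. Let $f=e_K(ee_K)^{n-1}$. This is an embedding of $\A'$ into $\A$, and $ef$ fixes $X$ pointwise.

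By Lemma~\ref{lem:orbits}, some $g\in M_X$ moves $Y$ off the finite set $(ef)^{-1}(\ran(\bar a'))$. Then $efg$ fixes $X$, which contains $O$, and moves $Y$ off $\ran(\bar a')$. Hence $(\bar a',efg\bar b)$ has the same type as $(\bar a',\bar b)$. Since $\bar a'=e\bar a$, it follows that $fg\bar b$ cancels $\bar a$. But $fg\bar b$ belongs to the relation $B$ of $\A$, which contradicts $\kappa(\bar a)$. \qed
\end{proof}

Given $\theta$, the $L_k$-formula can be found by enumerating first-order proofs. The argument gives no bound on its size. Lemmas~\ref{lem:width-down} and~\ref{lem:width-up} yield our second main result.

\begin{theorem}\label{thm:width}
Let $k\ge0$. A negation operator is expressible with $\D_k$ iff its width is at most $k$. Consequently, it is equivalent to $\D_k$ iff its rank and its width both equal $k$.
\end{theorem}

\subsection{Graph patterns over RDF graphs}

The proof of Lemma~\ref{lem:rank-down} uses operands with $k$ columns, whereas an RDF graph has only three. We now show that the rank criterion still holds for variable-wise operators. Fix IRIs $\mathsf{e},\mathsf{t},\mathsf{c}$ and consider the pattern
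\[
N_k=\Bigl(\mathop{\Join}_{i=1}^{k}(?X_i\ \mathsf{t}\ \mathsf{c})\Bigr)\ \DIFF\ \pi_{?X_1,\dots,?X_k}\Bigl(\mathop{\Join}_{i=1}^{k}(?X_i\ \mathsf{e}\ ?Y)\Bigr).
\]
Encode an undirected graph by a triple $(x,\mathsf{t},\mathsf{c})$ for each vertex $x$ and a triple $(x,\mathsf{e},y)$ for each adjacent ordered pair. Then $N_k$ returns the $k$-tuples of vertices that have no common neighbour.

\begin{lemma}\label{lem:rdf}
Let $k\ge1$. No graph pattern whose negation operators are variable-wise and of rank less than $k$ is equivalent to $N_k$.
\end{lemma}
\begin{proof}
Let $P$ be such a pattern, with at most $m$ variables, where $m\ge k$. We use a finite undirected graph with a set $S$ of $k$ vertices such that:
\begin{itemize}
\item[(i)] $S$ is independent and has no common neighbour;
\item[(ii)] for every set $X$ of at most $2m+k$ vertices and every $X'\subseteq X$ with $S\not\subseteq X'$, some vertex outside $X$ has exactly $X'$ as its set of neighbours in $X$.
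\end{itemize}
The graph exists by the usual argument for extension axioms \cite{Fagin}. Take $n$ vertices and no edges inside $S$. Let every other vertex choose its neighbours in $S$ uniformly among the proper subsets of $S$, and include each remaining edge with probability $1/2$, all independently. For given $X$ and $X'$, the vertices outside $X\cup S$ satisfy (ii) independently, each with probability at least $2^{-2m-2k}$. There are polynomially many pairs $(X,X')$, so (ii) holds with positive probability for large $n$.

Encode the graph using vertices distinct from $\mathsf{e},\mathsf{t},\mathsf{c}$ and the constants of $P$. A \emph{move} is an isomorphism between induced subgraphs, extended by the identity on terms that are not vertices. It is \emph{good} if its image does not contain $S$. By (ii), a good move can be extended one vertex at a time, up to $m$ vertices in total, with the new images outside $S$ and outside any given set of $m$ vertices. The extension is again good.

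We claim that if $\mu$ is an answer to a subpattern of $P$, and $h$ is a good move defined exactly on the vertices of $\ran(\mu)$, then $h\mu$ is also an answer. This is clear for triple patterns, constants, union, join, selection and copying. For projection, extend the move.

Let $\mu$ be an answer to $P_1\ominus P_2$. By induction, $h\mu$ is an answer to $P_1$. Suppose that an answer $\nu$ to $P_2$ cancels $h\mu$, with overlap $O$. There is a set $J\subseteq O$ such that $\nu^J$ cancels $h\mu$ and $S\not\subseteq h^{-1}(J)$. Indeed, if $J=O$ does not work, then $h(S)\subseteq O$, and we apply Lemma~\ref{lem:vw}(b) to $h(S)$.

Extend the restriction of $h^{-1}$ to $J$ to a good move $f$ on the vertices of $\nu$, with the new images outside $\ran(\mu)$. By induction, $f\nu$ is an answer to $P_2$. The pair $(\mu,f\nu)$ has the type of $(h\mu,\nu^J)$, so $f\nu$ cancels $\mu$. This contradiction proves the claim.

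By (i), a mapping that lists $S$ is an answer to $N_k$. By (ii), a good move sends $S$ to an independent set disjoint from $S$, and that set has a common neighbour. So $N_k$ does not satisfy the claim. \qed
\end{proof}

The difference in $N_k$ is an instance of $\D_k$. Hence Theorem~\ref{thm:rank} and Lemma~\ref{lem:rdf} give the following.

\begin{theorem}\label{thm:rdf}
Let $\N$ be a set of variable-wise negation operators and $k\ge1$. The pattern $N_k$ is equivalent to a graph pattern over the positive algebra and $\N$ iff some member of $\N$ has rank at least $k$. Such patterns express all graph patterns with $\DIFF$ iff the ranks in $\N$ have no finite upper bound.
\end{theorem}

\section{The order among negation operators}
\label{sec:order}

We return to the algebra and order the operators by expressibility. The bottom of this order is simple, but the order as a whole is undecidable.

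\subsection{The weakest negations}

Theorems~\ref{thm:rank} and~\ref{thm:width}, with Lemmas~\ref{lem:basic}(a) and~\ref{lem:vw}(c), give the following.

\begin{corollary}\label{cor:bottom}
A nontrivial negation operator either is equivalent to $\D_0$ or expresses $\D_1$. A variable-wise operator that expresses $\D_1$ either is equivalent to $\D_1$ or expresses $\D_2$.
\end{corollary}

The pattern stops there. The subspace operator expresses $\D_2$, but it neither expresses $\D_3$ nor is expressible with any $\D_k$.

\begin{corollary}
Let $\ominus$ be a negation operator whose cancellation relation is decidable, and consider expressions over the positive algebra and $\ominus$. If $\rank(\ominus)\le0$, their equivalence is decidable. Otherwise, it is undecidable whether an expression has a nonempty result on some input.
\end{corollary}
\begin{proof}
In the first case, expressions translate effectively into $L_0$, by Lemmas~\ref{lem:basic}(a) and~\ref{lem:width-up}. An $L_0$-formula is equivalent to a Boolean combination of existential formulas. So non-equivalence is stated by an $\exists^*\forall^*$-sentence with equality and constants, and finite satisfiability of such sentences is decidable \cite{BGG}.

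In the second case, $\D_1$ is available. Finite satisfiability is undecidable for the unary negation fragment with inequalities \cite[Sec.~7]{CS13}, which is $L_1$. Relativize a given sentence to a unary operand that lists the universe, and translate it into the algebra. \qed
\end{proof}

SPARQL 1.1 can also create terms, for instance by concatenating strings. If terms can be paired, the order collapses.

\begin{corollary}
Extend the positive algebra by a BIND operation for an injective function $T^2\to T$. Then the nontrivial negation operators form exactly two equivalence classes. Those of rank $0$ are equivalent to $\D_0$, and all others are equivalent to $\DIFF$.
\end{corollary}
\begin{proof}
By coding tuples as terms, $\D_1$ expresses every $\D_k$. By Corollary~\ref{cor:bottom}, it remains to separate $\D_0$ from $\D_1$, which we do by Markov's chain argument \cite{Markov}. Along an increasing chain of inputs, count the steps at which the result of an expression loses a mapping. Monotone operations lose a mapping only when an argument does. If the right argument of $\D_0$ loses a mapping at $b$ steps, it gains the empty mapping at no more than $b+1$ steps. By induction, the count for an expression with $\D_0$ has a bound independent of the chain. For $\D_1$ there is no such bound. \qed
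\end{proof}

\subsection{Comparing two operators}

In this subsection we omit the question mark in the names of variables. Define a finite operator $\ominus_*$ by letting $\nu$ cancel $\mu$ in the following cases:
\begin{itemize}
\item both have domain $\{x_1,x_2\}$ and $\mu=\nu$;
\item both have domain $\{x_1,x_2,x_3\}$, and $\mu=\nu$ or $\mu(x_i)=\nu(x_j)$ for some $i\ne j$.
\end{itemize}
By the first case and Theorem~\ref{thm:rank}, $\ominus_*$ expresses $\D_2$. It can also subtract any ternary relation $P$ whose three columns $P_1,P_2,P_3$ are pairwise disjoint. Indeed, a triple $\bar t$ lies outside $P$ iff $t_i\notin P_i$ for some $i$, or $\bar t\in(P_1\times P_2\times P_3)\ominus_*P$.

We reduce from the word problem. The encoding of words by overlapping tuples is in the spirit of \cite{CV85}. The idea that a bounded procedure can exploit a nearby boundary comes from the study of local algorithms \cite{NS95}.

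Fix a finitely presented group $\Gamma$ with undecidable word problem \cite{Boone}, and a finite presentation $\langle\Sigma\mid R\rangle$ of $\Gamma$ as a monoid. Given $w\in\Sigma^*$, let $\ell\ge1$ bound the lengths of $w$ and of the words in $R$. A \emph{row} is a mapping whose domain consists of the variables
\[
p_\sigma\ \ (\sigma\in\Sigma^*,\ |\sigma|\le\ell),\qquad u,\qquad v_a\ \ (a\in\Sigma),\qquad z .
\]
A row $\mu$ is \emph{regular} if $\mu(p_\lambda)=\mu(p_\rho)$ for all $(\lambda,\rho)\in R$, and $\mu(p_w)\ne\mu(p_\varepsilon)$. A pair $(\mu,\nu)$ of rows is \emph{coherent} if, for every $a\in\Sigma$:
\begin{itemize}
\item[] (K1) $\mu(p_\varepsilon)=\nu(p_\varepsilon)$ implies $\mu(p_a)=\nu(p_a)$;
\item[] (K2) $\mu(v_a)=\nu(u)$ implies $\mu(p_{a\sigma})=\nu(p_\sigma)$ for all $|\sigma|<\ell$;
\item[] (K3) if $\mu$ and $\nu$ agree on $u$ and $v_a$, they agree on all variables other than $z$;
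\item[] (K4) $\mu(z)\ne\nu(u)$ and $\mu(z)\ne\nu(v_a)$.
\end{itemize}
Let $\ominus_w$ be the finite operator in which $\nu$ cancels $\mu$ if both are rows, and either $(\mu,\nu)$ is not coherent or $\mu=\nu$ is regular.

\begin{lemma}\label{lem:yes}
If $w=1$ in $\Gamma$, then $\ominus_w$ is expressible with $\ominus_*$.
\end{lemma}
\begin{proof}
It suffices to compute $A\ominus_wB$ for sets of rows. Let $A'$ consist of the $\mu\in A$ such that $(\mu,\nu)$ is coherent for all $\nu\in B$. A failure of coherence is witnessed by at most two equalities and one inequality. By Lemma~\ref{lem:basic}(b) and Theorem~\ref{thm:width}, $A'$ is computed with $\D_2$. Let $Z$ be the set of regular rows in $A'\cap B$. Then $A\ominus_wB=A'\setminus Z$, and all pairs in $A'\times Z$ are coherent. In particular, all pairs in $Z\times Z$ are coherent.

Put $Z_0=Z$. Let $Z_{n+1}$ consist of the $\mu\in Z_n$ such that, for every $a$, the term $\mu(v_a)$ occurs in column $u$ of $Z_n$. Fix a derivation of $\varepsilon$ from $w$ by the relations in $R$, and let $N$ bound the lengths of its words. We claim that $Z_N=\emptyset$.

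Otherwise, we can choose rows $\mu_\sigma\in Z_{N-|\sigma|}$, for all $|\sigma|\le N$, such that $\mu_{\sigma a}(u)=\mu_\sigma(v_a)$. Put $\phi(\sigma)=\mu_\sigma(p_\varepsilon)$. By (K2) and induction on $|\tau|$,
\[
\mu_\sigma(p_\tau)=\phi(\sigma\tau)\qquad\text{whenever }|\tau|\le\ell\text{ and }|\sigma\tau|\le N .
\]
So, among words of length at most $N$, regularity gives $\phi(\sigma\lambda)=\phi(\sigma\rho)$ for $(\lambda,\rho)\in R$. Likewise, (K1) shows that $\phi(\sigma)=\phi(\sigma')$ implies $\phi(\sigma a)=\phi(\sigma'a)$. Thus $\phi$ is constant along the derivation, and $\mu_\varepsilon(p_w)=\phi(w)=\phi(\varepsilon)=\mu_\varepsilon(p_\varepsilon)$. This contradicts regularity and proves the claim.

Therefore $Z$ is the union, over $n<N$ and $a\in\Sigma$, of the sets
\[
Z_{n,a}=\{\mu\in Z_n\mid\mu(v_a)\text{ does not occur in column }u\text{ of }Z_n\},
\]
each of which is computed with $\D_1$. The projection $P_{n,a}$ of $Z_{n,a}$ onto $(u,v_a,z)$ has pairwise disjoint columns, by definition and by (K4). By (K3), a row of $A'$ lies in $Z_{n,a}$ iff its projection lies in $P_{n,a}$. So $\ominus_*$ can subtract each $Z_{n,a}$ from $A'$. \qed
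\end{proof}

\begin{lemma}\label{lem:no}
If $w\ne1$ in $\Gamma$, then $\ominus_w$ is not expressible with $\ominus_*$.
\end{lemma}
\begin{proof}
Suppose that $E$ computes $\ominus_w$ on rows. Take large finite sorts $U_1$ and $U_2$, and regard the disjoint union of $\Gamma$, $\Gamma\times U_1$ and $U_2$ as a set of terms. For $g\in\Gamma$, $\alpha,\beta\in U_1$ and $\gamma\in U_2$, let $\row(g,\alpha,\beta,\gamma)$ be the row
\[
p_\sigma\mapsto g\sigma,\qquad u\mapsto(g,\alpha),\qquad v_a\mapsto(ga,\beta),\qquad z\mapsto\gamma .
\]
These rows are regular because $w\ne1$, and all pairs of them are coherent. Fix $\alpha_0\ne\beta_0$ in $U_1$ and $\gamma_0\in U_2$, and put $\mu^*=\row(1,\alpha_0,\beta_0,\gamma_0)$. Let $F_n\subseteq\Gamma$ be the ball of radius $n$. Let $A_n$ consist of the rows with $g\in F_n$, and put $B_n=A_n\setminus\{\mu^*\}$. Then $E(A_n,B_n)=A_n\setminus B_n$ for every $n$.

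This equality is a first-order statement, so by \L o\'s's theorem it holds in a nonprincipal ultraproduct of these inputs. As $U_1$ and $U_2$ are finite, the ultraproduct is given by the same construction, with an ultrapower $\Gamma^*$ in place of $\Gamma$ and a set $F^*$, with $\Gamma\subseteq F^*\subseteq\Gamma^*$, in place of $F_n$. Regard its elements as terms and call its operands $A$ and $B$. Then $B=A\setminus\{\mu^*\}$ and $E(A,B)=\{\mu^*\}$.

We define a frame with $S=\{\alpha_0,\beta_0,\gamma_0\}$ and $\G=\Gamma\times\operatorname{Sym}(U_1)\times\operatorname{Sym}(U_2)$. For $g\in\Gamma$, the element $(h,\pi_1,\pi_2)$ sends $g$ to $hg$ and $(g,\alpha)$ to $(hg,\pi_1\alpha)$. It sends $\gamma\in U_2$ to $\pi_2\gamma$, and fixes all other terms, including those built from $\Gamma^*\setminus\Gamma$. The support of $(g,\alpha)$ is $\{\alpha\}$ if $g\in\Gamma$, and the support of $\gamma$ is $\{\gamma\}$. All other supports are empty.

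Right multiplication by a word preserves both $\Gamma$ and $\Gamma^*\setminus\Gamma$. Hence $A$ is invariant under $\G$. Since $\mu^*$ is bad, $A$ and $B$ are stable. To contradict Lemma~\ref{lem:frame}, it remains to show that $\ominus_*$ is blind.

Let a bad $\nu$ cancel $\mu$. Then $\nu$ is a triple whose entries are, in some order, $(g,\alpha_0)$, $(g',\beta_0)$ and $\gamma_0$, with $g,g'\in\Gamma$. There are two cases.

If $\mu(x_i)=\nu(x_j)$ for some $i\ne j$, take an entry of $\nu$ other than $\nu(x_j)$, and swap its atom with an atom outside $S$. The result is good and still cancels $\mu$.

If $\mu=\nu$, apply $(g'g^{-1},\pi_1,\mathrm{id})$ to $\nu$, where $\pi_1$ sends $\alpha_0$ to $\beta_0$ and $\beta_0$ to an atom outside $S$. The result is good, since its support omits $\alpha_0$. It has the term $(g',\beta_0)$ in the position where $\mu$ has $(g,\alpha_0)$, and $\mu$ has $(g',\beta_0)$ in a different position. So it cancels $\mu$. \qed
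\end{proof}

The operator $\ominus_w$ is computable from $w$. Lemmas~\ref{lem:yes} and~\ref{lem:no} therefore give our last result.

\begin{theorem}\label{thm:undec}
It is undecidable whether a given finite negation operator is expressible with the fixed finite negation operator $\ominus_*$.
\end{theorem}

\section{Conclusions}
\label{sec:concl}

For negation operators that satisfy three laws of difference and test only equality, we determined the exact position of every operator relative to the differences of bounded arity. Rank tells which of them it expresses, and width tells which of them express it. A language designer who wants the full core algebra has one property to check, namely that the rank is unbounded. No algorithm can extend these comparisons to arbitrary pairs of finite operators.

Several questions remain. The operators in Theorem~\ref{thm:undec} are not variable-wise, and we do not know whether expressibility is decidable for finite variable-wise operators. We have no useful bound on the size of the expressions given by Theorem~\ref{thm:width}. Finally, order comparisons in filters, EXCEPT ALL and correlated NOT EXISTS fall outside our axioms, and it would be interesting to find invariants for them.

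\appendix

\section{Proof of Lemma~\ref{lem:orbits}}

\paragraph{Part (a).}
Let $Q$ be the union of the $M_X$-orbits of the points of $Y$. This set is finite, and every $g\in M_X$ maps it injectively into itself. The induced permutations of $Q$ form a finite monoid of permutations, hence a group. For each permutation $\pi$ in this group, choose $h_\pi\in M_X$ that induces $\pi^{-1}$.

Let $d\in\cl(Y)$. If $g\in M_X$ induces $\pi$, then $h_\pi g\in M_Y$. So $gd$ lies in the preimage under $h_\pi$ of the finite $M_Y$-orbit of $d$. There are finitely many $\pi$, and each $h_\pi$ is injective. Hence the $M_X$-orbit of $d$ is finite. \qed

\paragraph{Part (b).}
We use the least-norm argument of Alaoglu and Birkhoff \cite{AB40}. Let $D$ be the set on which $M$ acts. Each $g\in M_X$ induces a linear isometry of the real Hilbert space $\ell^2(D)$, which sends the basis vector at $d$ to the one at $gd$. The closed convex hull of the indicator vectors $1_{g(Y)}$, for $g\in M_X$, is mapped into itself by all these isometries. Its unique vector $v$ of least norm is therefore fixed by them. Thus $v(gd)=v(d)$ for all $g\in M_X$ and $d\in D$.

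Every $y\in Y$ has an infinite orbit, on which the square-summable function $v$ is constant. So $v$ vanishes on these orbits. It also vanishes outside them, as every $1_{g(Y)}$ does. Hence $v=0$.

If every $g(Y)$ met $Z$, we would have $\langle 1_{g(Y)},1_Z\rangle\ge1$ for all $g\in M_X$. This would give $\langle v,1_Z\rangle\ge1$, a contradiction. \qed

\end{document}
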